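# A Short Proof of the Maximum Principle for Age-Structured Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the maximum principle of Feichtinger, Tragler and Veliov for age-structured systems with nonlocal dynamics and nonlocal boundary conditions. The conclusion and the suppositions are theirs: the horizon is finite, there are no state constraints, the data have locally Lipschitz derivatives, the equation for the aggregated states is triangular, and the control sets are compact (and convex for the initial and boundary controls). We vary the distributed control on a thin band of ages over the whole time horizon, and then sum over the bands. The only sensitivity estimate needed is in the supremum norm, and it follows directly from the contraction mapping theorem.

**Keywords:** age-structured systems, optimal control of distributed systems, Pontryagin's maximum principle, needle variations.

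**AMS subject classification:** 49K20, 49K21, 92D25.

## 1 Introduction

Age-structured control models are used in harvesting [15], in the control of epidemics [2], and in economics [5]. Brokate [4] proved a maximum principle for a general class of nonlinear population models. Feichtinger, Tragler and Veliov [6] obtained one that also covers age-dependent interaction kernels, boundary controls, and distributed controls that enter both the differential equation and the integrals over age. Later work treats other heterogeneous systems [14], infinite horizons [11], and mixed state-control constraints [9], the last by means of an abstract multiplier theorem.

The problem studied in [6], and in the present paper, is to minimize

$$J=\int_0^\omega l(a,y(T,a))\,da+\int_0^T\!\!\int_0^\omega L(t,a,z(t,a),u(t,a),v(t),w(a))\,da\,dt, \tag{1}$$

where the state $z(t,a)=(y(t,a),p(t,a),q(t))$ obeys the equations

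$$\Big(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\Big)y(t,a)=f(t,a,z(t,a),u(t,a)), \tag{2}$$

$$p(t,a)=\int_0^\omega g(t,a,a',y(t,a'),u(t,a'))\,da', \tag{3}$$

$$q(t)=\int_0^\omega h(t,a,z(t,a),u(t,a))\,da, \tag{4}$$

with the initial and boundary conditions

$$y(0,a)=y^0(a,w(a)),\qquad y(t,0)=\varphi(t,q(t),v(t)), \tag{5}$$

and the control constraints

$$u(t,a)\in U,\qquad v(t)\in V,\qquad w(a)\in W. \tag{6}$$

In an epidemic model, for instance, $y(t,a)$ lists the densities of susceptible and infected individuals of age $a$ at time $t$. Then $p$ is the force of infection, $q$ contains aggregates such as total births, and $u$ is a treatment rate.

Our goal is a simpler proof of the main result of [6] (Theorem 2 there), with the same suppositions and the same conclusion. The proof in [6] changes $u$ on a square of side $\delta$. The leading term in the increment of $J$ is then of order $\delta^2$, while the state moves by $O(\delta)$ in $L_\infty$. That estimate alone cannot separate the leading term from the quadratic remainders. The authors therefore prove $L_1$-estimates as well, and bound each remainder by a product of the two kinds. The estimates rest on a local existence theorem, a continuation argument and several applications of Gronwall's inequality. The proof ends with a passage to the limit at Lebesgue points.

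We change $u$ instead on an *age strip* $[0,T]\times I$, where $I$ is an interval of length $\delta$. The system integrates the control only along characteristics and along lines $t=\mathrm{const}$, and both cross the strip transversally. Hence the state still moves by only $O(\delta)$ in $L_\infty$. All remainders are then $O(\delta^2)$, and they remain negligible after summation over the $O(1/\delta)$ strips that fill the domain. The sum gives one integral inequality, which contains all three optimality conditions. We need no $L_1$-estimates, no local existence or continuation theorem, no Gronwall inequality and no Lebesgue points.

To our knowledge, this choice of variations and the summation over strips have not been used before to prove the theorem. The other ingredients are known.

- Writing the increment of the cost through the Hamiltonian is Rozonoer's method [10], and exponentially weighted norms go back to Bielecki [3].
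- Our Proposition 1 is essentially a special case of [6, Proposition 1], and we give it a direct proof. Our Proposition 2 is [6, Proposition 2], with a shorter version of the contraction argument used there. Preservation of global solvability under changes of the control has been studied for general Volterra equations by V. I. Sumin; see the survey [13].
- Integral forms of the maximum principle are commonly derived with spike variations supplied by a theorem of Lyapunov type [7, 8]. Here the summation replaces that tool. Other variation techniques for hyperbolic systems appear in [1, 12].

Section 2 gives the suppositions, and Section 3 the sensitivity estimate. The maximum principle is stated in Section 4 and proved in Section 5. Section 6 shows by example why the variations must be localized in age.

## 2 Problem Statement and Suppositions

Let $T,\omega>0$ and $D=[0,T]\times[0,\omega]$. The states $y,p,q$ are column vectors in $\mathbf R^m,\mathbf R^n,\mathbf R^r$. The sets $U,V,W$ lie in finite-dimensional spaces. The following suppositions are those of [6].

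**Standing Suppositions.**

(i) $U$ is compact, and $V$ and $W$ are compact and convex.

(ii) The data $l,L,f,g,h,y^0,\varphi$ are measurable in $(t,a,a')$, continuous in the other variables, and locally essentially bounded. They are differentiable in $(z,v,w)$. Their derivatives are locally Lipschitz in these variables, uniformly in $u$ and $(t,a,a')$.

(iii) The component $h_i$ does not depend on $q_j$ for $j\ge i$.

Derivatives in $v$ and $w$ are needed only along the affine hulls of $V$ and $W$. On a compact convex set, a bound for a function and a Lipschitz constant for its derivative give a bound for the derivative, by Taylor's formula at a relative interior point. Thus, for $z$ in a bounded set, the data and their derivatives are bounded and Lipschitz in $(z,v,w)$, uniformly in $u$ and in almost all $(t,a,a')$.

A *characteristic* is the intersection of $D$ with a line $t-a=\mathrm{const}$. Let $\mathcal A$ be the class of (vector) functions $y\in L_\infty(D)$ that have a representative which is absolutely continuous on almost every characteristic, with derivative $\mathcal Dy=(\partial_t+\partial_a)y$ in $L_\infty(D)$. Values on the sides of $D$ are always taken from this representative.

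**Remark 1.** We use two elementary properties of $\mathcal A$.

(a) Let $y\in\mathcal A$ satisfy $|y|\le\rho$ a.e. in $D$, where $\rho$ is continuous. By Fubini's theorem and continuity, the inequality holds at every point of almost every characteristic. Hence it holds a.e. on each side of $D$.

(b) For a row vector $\xi\in\mathcal A$ and a column vector $y\in\mathcal A$,

$$\int_D(\xi\,\mathcal Dy+\mathcal D\xi\;y)=\int_0^\omega\big[\xi y\big]_{t=0}^{t=T}\,da+\int_0^T\big[\xi y\big]_{a=0}^{a=\omega}\,dt. \tag{7}$$

To see this, integrate the product rule along the characteristic $t-a=c$, and then integrate over $c\in[-\omega,T]$.

**Definition 1.** An *admissible control* is a measurable triple $(u,v,w)$ satisfying (6). A corresponding *solution* is a triple $z=(y,p,q)$ of $L_\infty$-functions, with $y\in\mathcal A$, that satisfies (2)–(5) almost everywhere. We then call $(z,u,v,w)$ a *process*.

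This is the notion of solution used in [6]. Indeed, for bounded $z$, the requirements $y\in\mathcal A$, (2) and (5) together are equivalent to

$$y(t,a)=b(t-a)+\int_{(t-a)^+}^{t}F(s,a-t+s)\,ds\quad\text{a.e. in }D, \tag{8}$$

where $c^+=\max\{c,0\}$ and

$$F(t,a)=f(t,a,z(t,a),u(t,a)),\qquad b(c)=\begin{cases}y^0(-c,w(-c)),&c<0,\\ \varphi(c,q(c),v(c)),&c\ge0.\end{cases}$$

## 3 A Basic Property of the Age-Structured System

Fix a process $(\hat z,\hat u,\hat v,\hat w)$. We call an admissible control $(u,v,w)$ a *$\delta$-variation* if, for some interval $I\subset[0,\omega]$ of length at most $\delta$,

$$u=\hat u\ \text{ outside }[0,T]\times I,\qquad \|v-\hat v\|_\infty\le\delta,\qquad\|w-\hat w\|_\infty\le\delta .$$

**Proposition 1.** *There are constants $\delta_0>0$ and $C$ such that every $\delta$-variation with $\delta\le\delta_0$ has a solution $z$ on the whole of $D$ with*

$$\|z-\hat z\|_\infty\le C\delta .$$

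**Proof.** Let $B=\{y\in L_\infty(D;\mathbf R^m):\|y-\hat y\|_\infty\le1\}$. Given $y\in B$ and an admissible control, (3) defines $p$. By supposition (iii), equation (4) then defines $q_1,\dots,q_r$ one after another. These functions are bounded by a constant independent of $y$ and of the control, so the data are evaluated only on a fixed bounded set. Denote the resulting right-hand side of (8) by $\Phi(y;u,v,w)$. Every fixed point of $\Phi(\cdot\,;u,v,w)$ gives a solution, and $\hat y=\Phi(\hat y;\hat u,\hat v,\hat w)$.

We compare two such collections, $(y,u,v,w)$ and $(\tilde y,\tilde u,\tilde v,\tilde w)$. With $\chi$ denoting an indicator function, put

$$d=|y-\tilde y|+\chi_{\{u\ne\tilde u\}},\qquad \bar d(t)=\int_0^\omega d(t,a)\,da,$$

and set $\bar d(t)=0$ for $t<0$. We use the Lipschitz continuity of the data where $u=\tilde u$, and their boundedness elsewhere. With $K$ denoting constants independent of the two collections, (3) and (4) give

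$$|p-\tilde p|\le K\bar d,\qquad |q_i-\tilde q_i|\le K\Big(\bar d+\sum_{j<i}|q_j-\tilde q_j|\Big).$$

By induction on $i$,

$$|p-\tilde p|(t,a)+|q-\tilde q|(t)\le K\bar d(t). \tag{9}$$

Hence $|F-\tilde F|\le K(d+\bar d)$. Substituting in (8), we find a constant $M\ge1$ such that, a.e. in $D$,

$$\begin{aligned}|\Phi(y;u,v,w)-\Phi(\tilde y;\tilde u,\tilde v,\tilde w)|(t,a)\le M\Big[&\|v-\tilde v\|_\infty+\|w-\tilde w\|_\infty+\bar d(t-a)\\&+\int_{(t-a)^+}^t\big(d(s,a-t+s)+\bar d(s)\big)\,ds\Big].\end{aligned} \tag{10}$$

Now fix a $\delta$-variation and write $\Phi(y)=\Phi(y;u,v,w)$. We apply (10) twice.

*The map $\Phi$ moves $\hat y$ by $O(\delta)$.* Compare $(\hat y,u,v,w)$ with $(\hat y,\hat u,\hat v,\hat w)$. Here $d(t,a)\le\chi_I(a)$. So $\bar d\le\delta$, and the integral of $d$ along a characteristic is also at most $\delta$. Thus

$$\|\Phi(\hat y)-\hat y\|_\infty\le M(4+T)\delta .$$

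*The map $\Phi$ is contractive on $B$.* We use the equivalent norm $\|y\|_\rho=\|y/\rho\|_\infty$, where

$$\rho(t,a)=e^{\alpha t-\beta a},\qquad\beta=4M,\qquad\alpha=8Me^{\beta\omega}.$$

Compare $y,\tilde y\in B$ under the same control, and let $\kappa=\|y-\tilde y\|_\rho$. Then $d\le\kappa\rho\le\kappa e^{\alpha t}$ and $\bar d(t)\le\kappa e^{\alpha t}/\beta$. Since $\alpha\ge\beta\ge1$, inequality (10) gives

$$|\Phi(y)-\Phi(\tilde y)|\le M\kappa\Big(\frac{e^{\alpha(t-a)}}{\beta}+\frac{2e^{\alpha t}}{\alpha}\Big)\le M\Big(\frac1\beta+\frac{2e^{\beta\omega}}{\alpha}\Big)\kappa\rho=\frac{\kappa\rho}{2}.$$

Consider the closed $\|\cdot\|_\rho$-ball with center $\hat y$ and radius $2\|\Phi(\hat y)-\hat y\|_\rho\le K\delta$. It lies in $B$ when $\delta$ is at most some $\delta_0>0$ independent of the variation, and then $\Phi$ maps it into itself. By the contraction mapping theorem it contains a fixed point $y$. This gives the estimate for $y-\hat y$, and (9) gives it for $p-\hat p$ and $q-\hat q$. Q.E.D.

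## 4 The Necessary Optimality Condition

From now on $(\hat z,\hat u,\hat v,\hat w)$ is an *optimal* process, that is, it minimizes $J$ among all processes. As in [6], its existence is assumed.

**Notational Convention.** An omitted state or control argument takes its optimal value. For example,

$$f(t,a,u)=f(t,a,\hat z(t,a),u),\qquad g(t,a',a)=g(t,a',a,\hat y(t,a),\hat u(t,a)),$$

and $\nabla_yl(a)=\nabla_yl(a,\hat y(T,a))$. We also drop $t$ and $a$ when they are clear from the context.

The *adjoint system* for the row vectors $\xi\in\mathcal A$, $\eta\in L_\infty(D)$ and $\zeta\in L_\infty(0,T)$, of dimensions $m$, $n$ and $r$, is

$$\begin{aligned}-\mathcal D\xi(t,a)&=\nabla_yL+\xi\nabla_yf+\zeta\nabla_yh+\int_0^\omega\eta(t,a')\nabla_yg(t,a',a)\,da',\\ \xi(T,a)&=\nabla_yl(a),\qquad\xi(t,\omega)=0,\end{aligned} \tag{11}$$

$$\eta(t,a)=\nabla_pL+\xi\nabla_pf+\zeta\nabla_ph, \tag{12}$$

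$$\zeta(t)=\xi(t,0)\nabla_q\varphi(t)+\int_0^\omega\big[\nabla_qL+\xi\nabla_qf+\zeta\nabla_qh\big]\,da. \tag{13}$$

The initial, boundary and distributed Hamiltonians are

$$\begin{aligned}H_0(a,w)&=\xi(0,a)y^0(a,w)+\int_0^TL(t,a,w)\,dt,\\ H_b(t,v)&=\xi(t,0)\varphi(t,v)+\int_0^\omega L(t,a,v)\,da,\\ H(t,a,u)&=L(t,a,u)+\xi(t,a)f(t,a,u)+\int_0^\omega\eta(t,a')g(t,a',a,u)\,da'+\zeta(t)h(t,a,u).\end{aligned}$$

**Theorem 1** (Feichtinger, Tragler and Veliov [6]). *Let the Standing Suppositions hold, and let $(\hat z,\hat u,\hat v,\hat w)$ be an optimal process for (1)–(6). Then (11)–(13) has exactly one solution $(\xi,\eta,\zeta)$. Moreover, for almost every $a\in[0,\omega]$, $t\in[0,T]$ and $(t,a)\in D$, respectively,*

$$\nabla_wH_0(a,\hat w(a))\,(w-\hat w(a))\ge0\qquad\forall w\in W, \tag{14}$$

$$\nabla_vH_b(t,\hat v(t))\,(v-\hat v(t))\ge0\qquad\forall v\in V, \tag{15}$$

$$H(t,a,u)-H(t,a,\hat u(t,a))\ge0\qquad\forall u\in U. \tag{16}$$

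## 5 Proof of the Maximum Principle

**Proposition 2.** *The system (11)–(13) has exactly one solution.*

**Proof.** We take $\Xi=-\mathcal D\xi\in L_\infty(D)$ as the only unknown. Given $\Xi$, backward integration along characteristics from the side conditions in (11) determines $\xi\in\mathcal A$. Next, (13) determines $\zeta$. Indeed, the matrix $A(t)=\int_0^\omega\nabla_qh\,da$ is strictly triangular, so $\mathrm{Id}-A$ has the bounded inverse $\mathrm{Id}+A+\dots+A^{r-1}$. Finally, (12) determines $\eta$. Let $\Psi(\Xi)\in L_\infty(D)$ be the resulting right-hand side of the differential equation in (11). The solutions of (11)–(13) correspond one-to-one to the fixed points of $\Psi$.

Let $\gamma>0$, and suppose that $|\Xi-\tilde\Xi|\le\kappa e^{-\gamma t}$ a.e. Then

$$|\xi-\tilde\xi|(t,a)\le\kappa\int_t^Te^{-\gamma s}\,ds\le\frac{\kappa}{\gamma}e^{-\gamma t}$$

a.e. in $D$, and also a.e. on the side $a=0$, by Remark 1(a). The remaining steps in the definition of $\Psi$ are affine, have bounded coefficients, and involve only values at the same time $t$. Hence

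$$|\Psi(\Xi)-\Psi(\tilde\Xi)|\le \frac{K\kappa}{\gamma} e^{-\gamma t},$$

with $K$ independent of $\gamma$. For $\gamma>K$, the map $\Psi$ is a contraction of $L_\infty(D)$ in the norm $\|e^{\gamma t}\Xi\|_\infty$. Q.E.D.

For an admissible control, let $\Lambda$ be the sum of the integrated left-hand sides of (14)–(16):

$$\begin{aligned}\Lambda(u,v,w)={}&\int_0^\omega\nabla_wH_0(a)\,(w(a)-\hat w(a))\,da+\int_0^T\nabla_vH_b(t)\,(v(t)-\hat v(t))\,dt\\&+\int_D\big[H(t,a,u(t,a))-H(t,a,\hat u(t,a))\big]\,da\,dt .\end{aligned}$$

**Proposition 3.** *Let $(u,v,w)$ be a $\delta$-variation with $\delta\le\delta_0$, and let $z$ be the solution from Proposition 1. Then*

$$J(z,u,v,w)-J(\hat z,\hat u,\hat v,\hat w)=\Lambda(u,v,w)+O(\delta^2), \tag{17}$$

*where the constant in $O(\delta^2)$ does not depend on the variation.*

**Proof.** Restore the omitted arguments in $H$, keeping $\xi,\eta,\zeta$ fixed:

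$$\begin{aligned}\mathcal H(t,a,z,u,v,w)={}&L(t,a,z,u,v,w)+\xi(t,a)f(t,a,z,u)\\&+\int_0^\omega\eta(t,a')g(t,a',a,y,u)\,da'+\zeta(t)h(t,a,z,u).\end{aligned}$$

The adjoint functions are bounded. So, for bounded $z$, the function $\mathcal H$ and its derivative in $(z,v,w)$ are Lipschitz in $(z,v,w)$, uniformly in the other variables. All derivatives below are evaluated along the optimal process. The adjoint equations read

$$-\mathcal D\xi=\nabla_y\mathcal H,\qquad\eta=\nabla_p\mathcal H,\qquad\zeta=\xi(t,0)\nabla_q\varphi+\int_0^\omega\nabla_q\mathcal H\,da. \tag{18}$$

For any process, (2)–(4) and Fubini's theorem give

$$\int_DL(z,u,v,w)=\int_D\big[\mathcal H(z,u,v,w)-\xi\,\mathcal Dy-\eta p\big]-\int_0^T\zeta q\,dt .$$

Integrate $\xi\,\mathcal Dy$ by parts using (7), and insert (18), (5) and the side conditions for $\xi$. This yields the exact formula

$$\begin{aligned}J(z,u,v,w)={}&\int_D\big[\mathcal H(z,u,v,w)-\nabla_z\mathcal H\;z\big]+\int_0^\omega\big[l(a,y(T,a))-\nabla_yl\;y(T,a)\big]\,da\\&+\int_0^T\xi(t,0)\big[\varphi(t,q,v)-\nabla_q\varphi\;q\big]\,dt+\int_0^\omega\xi(0,a)\,y^0(a,w)\,da .\end{aligned} \tag{19}$$

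We subtract from (19) the same formula for the optimal process. The differences $z-\hat z$, $v-\hat v$ and $w-\hat w$ are $O(\delta)$ in $L_\infty$, by Proposition 1 and the definition of a $\delta$-variation. By Remark 1(a), so is $y(T,\cdot)-\hat y(T,\cdot)$.

In the first integral we begin by replacing $u$ with $\hat u$. The difference $\mathcal H(z,u,v,w)-\mathcal H(z,\hat u,v,w)$ vanishes outside the strip $[0,T]\times I$. On the strip it equals $H(u)-H(\hat u)+O(\delta)$, by Lipschitz continuity. Since the strip has area at most $T\delta$,

$$\int_D\mathcal H(z,u,v,w)=\int_D\mathcal H(z,\hat u,v,w)+\int_D\big[H(u)-H(\hat u)\big]+O(\delta^2).$$

Now apply Taylor's formula in $(z,v,w)$ to $\mathcal H(z,\hat u,v,w)$, $l$, $\varphi$ and $y^0$. All remainders are uniformly $O(\delta^2)$. In each bracket of (19), the terms linear in the increment of the state cancel. The increment of $J$ is therefore

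$$\begin{aligned}&\int_D\big[H(u)-H(\hat u)+\nabla_vL\,(v-\hat v)+\nabla_wL\,(w-\hat w)\big]\\&\quad+\int_0^T\xi(t,0)\nabla_v\varphi\,(v-\hat v)\,dt+\int_0^\omega\xi(0,a)\nabla_wy^0\,(w-\hat w)\,da+O(\delta^2).\end{aligned}$$

By the definitions of $H_b$ and $H_0$, this is (17). Q.E.D.

**Proof of Theorem 1.** The first assertion is Proposition 2.

*Summation over age strips.* Let $(u,v,w)$ be any admissible control. Partition $[0,\omega]$ into $N$ intervals $I_1,\dots,I_N$ of equal length, and put

$$u_j=\begin{cases}u&\text{on }[0,T]\times I_j,\\ \hat u&\text{elsewhere,}\end{cases}\qquad v_N=\hat v+\frac{v-\hat v}{N},\qquad w_N=\hat w+\frac{w-\hat w}{N}.$$

Since $V$ and $W$ are convex, each $(u_j,v_N,w_N)$ is a $\delta$-variation with $\delta=\max\{\omega,\operatorname{diam}V,\operatorname{diam}W\}/N$. For large $N$, optimality and Proposition 3 give $\Lambda(u_j,v_N,w_N)\ge-K/N^2$, with $K$ independent of $j$ and $N$. By the definition of $\Lambda$, these $N$ quantities add up exactly to $\Lambda(u,v,w)$:

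$$\Lambda(u,v,w)=\sum_{j=1}^N\Lambda(u_j,v_N,w_N)\ge-\frac KN .$$

Letting $N\to\infty$, we obtain

$$\Lambda(u,v,w)\ge0\quad\text{for every admissible control.} \tag{20}$$

*The pointwise conditions.* Fix $\bar u\in U$, and let $\Omega\subset D$ be the measurable set on which $H(t,a,\bar u)<H(t,a,\hat u(t,a))$. Apply (20) with $v=\hat v$, $w=\hat w$, and $u$ equal to $\bar u$ on $\Omega$ and to $\hat u$ elsewhere. It follows that $\Omega$ has measure zero. Now let $\bar u$ run through a countable dense subset of $U$. Since $H$ is continuous in $u$, (16) holds for all $u\in U$ outside a single null set.

Inequalities (14) and (15) follow in the same way. We change only $\hat w$, respectively $\hat v$, to a constant value on the set where the inequality fails for that value, and then use a countable dense subset of $W$, respectively $V$. Q.E.D.

## 6 Two Examples

The following examples are not needed for the proof. They show the role of localization in age. In both, $T=\omega=1$, the states are scalar, $h=u$, $L=q^2$, and the other data vanish. Thus

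$$q(t)=\int_0^1u(t,a)\,da,\qquad J=\int_0^1q(t)^2\,dt,$$

and $\xi=\eta=0$, $\zeta=2\hat q$, $H=\hat q^2+2\hat qu$.

**1. Time strips cannot replace age strips.** Let $U=\{-1,1\}$. The control $\hat u$ equal to $-1$ for $a<1/2$ and to $1$ for $a\ge1/2$ gives $\hat q=0$. It is therefore optimal, and $\Lambda\equiv0$. Changing it on an age strip of width $\delta$ gives $J\le4\delta^2$, in agreement with (17). Changing it to $1$ on the time strip $[0,\delta]\times[0,1]$ gives $\|q-\hat q\|_\infty=1$ and $J=\delta$. So Propositions 1 and 3 both fail for time strips.

**2. Nondistributed controls.** Let $U=\{-2,1\}$, and admit only controls that do not depend on $a$. In this class $\hat u\equiv1$ is optimal. Yet $\int_0^1H\,da=1+2u$ is minimized at $u=-2$. Hence the age-integrated form of (16) can fail for an age-independent control that enters (4). In particular, the extension to such controls stated in Theorem 3(ii) of the manuscript version of [6] needs an additional supposition. This does not affect Theorem 1, in which $u$ may depend on age.
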